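# Exact Rates of Convergence of Kernel Interpolation From Noiseless Observations at Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(p,C)$-smooth function of $d\ge2$ variables is observed without noise at $n$ independent random points and is interpolated by a Matérn kernel or a polyharmonic spline of smoothness $\nu\ge1$. We determine the exponent of the interior error in every $L_q$ norm. For integer $\nu$ the supremum norm error is $n^{-p/d+\gamma+o(1)}$, where
$$\gamma=\max_{1\le k\le\nu}\frac{(k-p)_+}{k+(d-1)k(k+1)/2}.$$
The exponent is also found for every real $\nu\ge 1$ in the plane, and in all dimensions for $1\le\nu\le3$ and for $\nu\ge\lceil2p\rceil+1$. The error is governed by rare groups of $k+1$ points lying along a smooth curve, and we prove that no other configuration is worse. As a consequence, for every $\nu\ge2$ the critical Hölder exponent for uniform convergence is $2d/(4d-1)$.

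Keywords: kernel interpolation, kriging, nonparametric regression without noise, random design, rate of convergence, supremum norm error

## 1. INTRODUCTION

### 1.1 Kernel Interpolation of Scattered Data

A standard way to reconstruct a function $m$ from values at scattered points is to take the interpolant $m_n$ of smallest Sobolev norm or seminorm of order $\nu+d/2$. This includes kriging with a Matérn covariance and thin plate spline interpolation (cf. Wendland (2005)).

The smoothness of $m$ is rarely known, so the kernel may be smoother than $m$. The error theory for this case uses the fill distance $h_X$ and the separation distance $q_X$ of the points. For $0<p\le\nu$,
$$\|m_n-m\|_{\infty,[0,1]^d}\le c\cdot h_X^{p}\cdot(h_X/q_X)^{\nu-p}\cdot\|m\|_{H^{p+d/2}}\tag{1}$$
(Narcowich et al. (2006); in this form, Lemma 4.1 of Tuo and Wang (2020)). An overly smooth kernel is therefore harmless when the mesh ratio $h_X/q_X$ is bounded.

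### 1.2 The Problem Studied in this Paper

Let $X_1,\dots,X_n$ be independent random points in $[0,1]^d$, $d\ge2$, with a common density bounded away from zero and infinity on the cube. The data are the pairs $(X_i,m(X_i))$.

Bauer et al. (2017) proved that the minimax supremum norm rate for $(p,C)$-smooth $m$ is $(\log n/n)^{p/d}$. They pointed out that random points violate the separation condition of the classical theory, and they constructed an estimate which does not interpolate. Kernel interpolants entered their study as competitors in simulations.

We ask what rate these interpolants actually have. The mesh ratio of a random design is $n^{1/d+o(1)}$, so (1) gives $n^{(\nu-2p)/d+o(1)}$. For $\nu\ge2p$ this does not even decide whether interpolation converges.

### 1.3 Main Results

For integer $\nu$ we show that the $L_q$ error on an interior cube, in the worst case over $(p,C)$-smooth functions, is
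$$n^{-p/d+(\gamma-1/q)_++o(1)},\qquad \gamma=\max_{1\le k\le\nu}\frac{(k-p)_+}{k+(d-1)k(k+1)/2},\tag{2}$$
for $1\le q\le\infty$ and $0<p\le2\nu+d/2$. For noninteger $\nu>1$ the maximum contains one further explicit term.

The loss $\gamma$ is always below $1/d$ and stops growing with $\nu$. For $\nu\ge2$, interpolation converges uniformly for all functions of Hölder exponent greater than $2d/(4d-1)$, and it diverges for some function of each smaller exponent. In the plane this threshold is $4/7$.

The upper and lower exponents coincide, except possibly when $d\ge3$ and $\nu$ is a noninteger between $3$ and $\lceil2p\rceil+1$. In that case we give explicit bounds on both sides. We do not determine the factors $n^{o(1)}$, and we do not treat $\nu<1$ or the error at the boundary.

### 1.4 Discussion of Related Results

Optimal $L_q$ rates for random points were obtained by Krieg et al. (2022) with moving least squares. Long et al. (2024) prove optimal rates in Hilbert norms for noiseless kernel ridge regression with a tuned penalty. Neither result covers unregularized interpolation of rough functions. For bounded mesh ratio, Hangelbroek et al. (2010) prove that Sobolev kernel interpolation on compact manifolds has bounded Lebesgue constants.

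The closest work is Tuo and Wang (2020). For Gaussian sample paths of smoothness $p$ they obtain an upper bound of the form (1) and a lower bound of order $n^{-p/d}$, up to logarithms. For random designs these differ by the factor $n^{(\nu-p)/d}$.

Several of our tools have precedents. Replacing a rough function by a smooth one with the same data is the method of Brownlee and Light (2004) and Narcowich et al. (2006). The commutator argument in Lemma 5 is a polynomial version of that of Combes and Thomas (1973). Gass and Stecconi (2024) use Bézout's theorem to control integrals over nearly degenerate point configurations, in a problem on Gaussian fields. Random points on smooth curves were studied by Arias-Castro et al. (2005) for a detection problem. The main new ingredient here is the sharp bound on the volume of *all* configurations which are bad for interpolation (Lemmas 2 and 3).

### 1.5 Notation

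We write $t_+=\max\{t,0\}$, $|x|$ for the Euclidean norm, and $\|\cdot\|_{q,A}$ for the norm of $L_q(A)$, omitting $A=\mathbb R^d$. With the unitary Fourier transform, $\|g\|_{H^\tau}^2=\int(1+|\xi|^2)^\tau|\hat g(\xi)|^2d\xi$.

The class $\mathcal F^{(p,C)}$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $\lceil p\rceil-1$ are bounded by $C$, and whose derivatives of that order are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$.

Throughout, $Q\subset(0,1)^d$ is a fixed closed cube with nonempty interior. The relation $A\lesssim B$ means $A\le cB$, where $c$ depends only on fixed parameters, and $A\asymp B$ means $A\lesssim B\lesssim A$.

### 1.6 Outline

Section 2 introduces the estimates and the exponents. Section 3 states the results, and Section 4 evaluates them for common kernels. The proofs are in Section 5, apart from some standard analytic facts which are verified in the appendix.

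## 2. DEFINITION OF THE ESTIMATES AND THE EXPONENTS

### 2.1 The Main Idea

The following heuristic explains (2). Rescale so that the typical distance between points is one. Consider $k+1$ points within distance $\delta$ of each other which lie on a curve with bounded derivatives. Given $j$ of them, the next must fall into a tube of length $\delta$ and width $\delta^j$. The probability of such a group is therefore about
$$\prod_{j=1}^k\delta^{1+(d-1)j}=\delta^{\kappa(k)},\qquad \kappa(k)=k+(d-1)k(k+1)/2 .$$
Among $n$ points we expect one with $\delta=n^{-1/\kappa(k)}$. Along the curve, the data can have a $k$-th divided difference of size $\delta^{p-k}$. The interpolant then overshoots by this factor on a region of unit size.

The difficulty is to show that clusters with more points, several length scales, or other algebraic degeneracies do no more harm.

### 2.2 The Kernel Interpolants

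Fix $\nu\ge1$ and put $\tau=\nu+d/2$. For $\lambda\ge0$ let
$$\sigma(\xi)=(\lambda^2+|\xi|^2)^\tau,\qquad \langle u,v\rangle_\sigma=\int\sigma\,\hat u\,\overline{\hat v}\,d\xi .$$

**Definition 1.** *For $\lambda>0$, the* Matérn interpolant *$m_n$ minimizes $\langle g,g\rangle_\sigma$ over all $g\in H^\tau$ with $g(X_i)=m(X_i)$, $i=1,\dots,n$. For $\lambda=0$ and integer $\tau$, the* polyharmonic interpolant *$m_n$ minimizes*
$$|g|_\tau^2=\sum_{|\alpha|=\tau}\frac{\tau!}{\alpha!}\|\partial^\alpha g\|_2^2$$
*over all $g\in H^\tau_{\rm loc}$ satisfying the same conditions.*

For large $n$ both are almost surely unique and linear in the data. The thin plate spline is the case $\lambda=0$, $d=2$, $\nu=1$.

### 2.3 The Exponents

**Definition 2.** *For integers $k\ge0$ put $\kappa(k)=\kappa_*(k)=k+(d-1)k(k+1)/2$. If $1<\nu<2$, put*
$$\kappa(\nu)=\kappa_*(\nu)=d+1+(d-1)\nu .$$
*If $\nu>2$ is not an integer and $k=\lceil\nu\rceil$, put*
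$$\kappa(\nu)=\kappa(k)-(k-\nu)\big(k+(d-2)(k-1)\big),$$
$$\kappa_*(\nu)=\kappa(k)-(k-\nu)\big(k+(d-2)(k+1)/2\big).$$
*With $\mathcal K=\{1,\dots,\lfloor\nu\rfloor\}\cup\{\nu\}$, let*
$$\gamma=\max_{K\in\mathcal K}\frac{(K-p)_+}{\kappa(K)},\qquad \gamma_*=\max_{K\in\mathcal K}\frac{(K-p)_+}{\kappa_*(K)} .$$

We extend $\kappa$ to $[0,\nu]$ by linear interpolation between the points of $\{0\}\cup\mathcal K$. The increment $\kappa(k)-\kappa(k-1)=1+(d-1)k$ increases with $k$. For noninteger $\nu$ and $k=\lceil\nu\rceil$ it also exceeds $(\kappa(k)-\kappa(\nu))/(k-\nu)$. Hence, for $K\in\mathcal K$ and integers $0\le j\le K$,
$$\kappa_*(K)\ge\kappa(K)\ge\kappa(j)+(K-j)\big(1+(d-1)(j+1)\big).\tag{3}$$
The case $j=0$ gives $\gamma_*\le\gamma<1/d\le1/2$.

## 3. MAIN RESULTS

In all statements the design is as in Section 1.2, and $m_n$ is either estimate of Definition 1. The upper bound holds for all functions in the class simultaneously.

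**Theorem 1.** *Let $0<p\le2\nu+d/2$, $C>0$ and $1\le q\le\infty$. For every $\varepsilon>0$,*
$$\mathbf P\Big\{\sup_{m\in\mathcal F^{(p,C)}}\|m_n-m\|_{q,Q}\le n^{-p/d+(\gamma-1/q)_++\varepsilon}\Big\}\to1\quad(n\to\infty).$$

The lower bound holds for functions chosen before the points are drawn.

**Theorem 2.** *Let $p>0$, $C>0$ and $1\le q\le\infty$. For every $\varepsilon>0$,*
$$\sup_{m\in\mathcal F^{(p,C)}}\mathbf P\Big\{\|m_n-m\|_{q,Q}\ge n^{-p/d+(\gamma_*-1/q)_+-\varepsilon}\Big\}\to1\quad(n\to\infty).$$

**Corollary 1.** *We have $\gamma=\gamma_*$, so that the exponent in Theorem 1 is exact, in each of the following cases: $\nu$ is an integer; $d=2$; $\nu\le3$; $\nu\ge\lceil2p\rceil+1$. In the last case $\gamma$ does not depend on $\nu$.*

The threshold for uniform convergence is determined for all $d\ge2$ and all $\nu\ge1$.

**Corollary 2.** *Let*
$$p_0=\frac{2d}{4d-1}\quad(\nu\ge2),\qquad p_0=\max\Big\{\frac12,\ \frac{d\nu}{2d+1+(d-1)\nu}\Big\}\quad(1\le\nu<2).$$
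*If $p>p_0$, then $\sup_{m\in\mathcal F^{(p,C)}}\|m_n-m\|_{\infty,Q}\to0$ in probability. If $p<p_0$, there is a fixed $m\in\mathcal F^{(p,C)}$ for which $\|m_n-m\|_{\infty,Q}$ is not bounded in probability.*

## 4. APPLICATION TO STANDARD KERNELS

Table 1 lists the exponents for Lipschitz functions in the plane. Its last row shows what (1) gives for the smaller class $H^{p+d/2}$.

Table 1: The case $d=2$, $p=1$.

| $\nu$ | $1$ | $3/2$ | $2$ | $5/2$ | $\ge3$ |
|---|---|---|---|---|---|
| $\gamma$ | $0$ | $1/9$ | $1/5$ | $1/5$ | $2/9$ |
| exponent of the supremum norm error | $-1/2$ | $-7/18$ | $-3/10$ | $-3/10$ | $-5/18$ |
| largest $q$ with the minimax exponent | $\infty$ | $9$ | $5$ | $5$ | $9/2$ |
| exponent from (1) | $-1/2$ | $-1/4$ | $0$ | $1/4$ | $\ge1/2$ |

For $\nu\ge3$ in the plane, the closest pair of points determines the rate only when $p\le1/3$. Triples determine it for $1/3\le p\le3/4$, and quadruples for $3/4\le p\le6/5$.

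## 5. PROOFS

Let $h=2^{-J}$ with $J$ an integer and $1\le nh^d<2^d$, and let $\bar h=c_1(\log n/n)^{1/d}$. Let $E_n$ be the event that the $X_i$ are distinct and every point of $[0,1]^d$ has at least two of them within distance $\bar h$. For large $c_1$, a union bound over a grid gives $\mathbf P(E_n)\to1$.

Fix a nonnegative $\theta\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\theta(x-z)=1$, and put $\theta_{r,z}(x)=\theta(x/r-z)$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near $[0,1]^d$, and $\psi\in C_c^\infty((0,1)^d)$ equal to one near $Q$.

Let $Sg$ be the interpolant of $g$, multiplied by $\chi$ in the polyharmonic case. Let $V$ be the space of functions in $H^\tau$ which vanish at all $X_i$ and outside $(0,1)^d$. The Fourier multiplier with symbol $\sigma$ is denoted by $\sigma(D)$. We shall use
$$|\partial^\beta\sigma(\xi)|\lesssim(1+|\xi|)^{2\tau-|\beta|}\tag{4}$$
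and the scaling identity
$$\|g(x^*+r\,\cdot)\|_{H^\tau}^2=r^{2\nu}\int(r^{-2}+|\xi|^2)^\tau|\hat g|^2d\xi .\tag{5}$$

**Lemma 1.** *On $E_n$, for large $n$, the following hold.*

(a) *If $u\in H^\tau$ vanishes at all but at most one $X_i$, then $\|u\|_{2,[0,1]^d}\lesssim\bar h^\tau\|u\|_{H^\tau}$.*

(b) *For $g\in H^\tau$ and $v\in V$ we have $\|Sg\|_{H^\tau}\lesssim\|g\|_{H^\tau}$, $\langle Sg,v\rangle_\sigma=0$ and $\|v\|_{H^\tau}^2\lesssim\langle v,v\rangle_\sigma$.*

(c) *If $\varphi\in C_c^\infty((0,1)^d)$ vanishes at all but one $X_i$, then $\|S\varphi\|_{H^\tau}^2\lesssim\langle S\varphi,\varphi\rangle_\sigma$.*

(d) *For $\varphi\in C_c^\infty$, $0<r\le1$ and $1\le q\le\infty$,*
$$\|\sigma(D)\varphi\|_q\lesssim r^{-2\tau}\max_{|\alpha|\le2\tau+1}r^{|\alpha|}\|\partial^\alpha\varphi\|_q .$$
*If $\varphi$ is supported in a fixed compact subset of the interior of $Q$, then $\|\sigma(D)\varphi\|_{2,\mathbb R^d\setminus Q}\lesssim\|\varphi\|_1$.*

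The proof is in the appendix.

### 5.1 Proof of Theorem 1

A configuration is bad for interpolation when it carries large weights with small moments. For fixed weights this imposes linear conditions on the points. The next lemma shows that allowing the weights to depend on the points costs only a constant factor. Products and powers of vectors are taken coordinatewise.

**Lemma 2.** *Let $\omega_1,\dots,\omega_N>0$. Call a symmetric convex body $L\subset\mathbb R^N$* wide *if $\max_{w\in L}|w_i|\ge\omega_i$ for every $i$.*

(a) *If $L$ is wide, then at least half of its volume consists of points with $|w_i|\ge\omega_i/(2N^2)$ for all $i$.*

(b) *Let $B=\{w:|\ell_j(w)|\le1,\ j\le M\}$ be bounded, where the $\ell_j$ are linear forms. Put $L(y)=\{w:wy^b\in B,\ b=0,\dots,N-1\}$. Then*
$$\operatorname{vol}\{y\in[-1,1]^N:L(y)\text{ is wide}\}\le c(N,M)\,\frac{\operatorname{vol}B}{\omega_1\cdots\omega_N}.$$

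**Proof.** (a) By Brunn's theorem, the largest section of $L$ with $w_i$ constant is the central one. Let $A$ be its volume. The body contains two cones of height at least $\omega_i$ over this section, so $\operatorname{vol}L\ge2\omega_iA/N$. The part of $L$ where $|w_i|<\omega_i/(2N^2)$ therefore has volume at most $\operatorname{vol}L/(2N)$. Sum over $i$.

(b) For a set $I$ of $N$ pairs $(j,b)$ with $j\le M$ and $0\le b<N$, let $\Delta_I(y)$ be the absolute determinant of the forms $w\mapsto\ell_j(wy^b)$, $(j,b)\in I$. Put $\Delta=\max_I\Delta_I$, which is positive because $B$ is bounded. By Cramer's rule, each of the forms defining $L(y)$ is a combination of those in a maximizing $I$, with coefficients in $[-1,1]$. Consequently
$$\operatorname{vol}L(y)\ge(2/N)^N/\Delta(y).\tag{6}$$

Now fix $w$ and $I$, and consider the polynomial map
$$\Phi(y)=\Big(\frac{\ell_j(wy^{b+1})}{b+1}\Big)_{(j,b)\in I}.$$
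Its absolute Jacobian is $\Delta_I(y)\prod_i|w_i|$. Every $y_i$ is a root of $\prod_l(t-y_l)$. So $y^N$ is a combination of $y^0,\dots,y^{N-1}$ whose coefficients have absolute sum at most $2^N$. Thus $\Phi(y)\in[-2^N,2^N]^N$ whenever $w\in L(y)$.

By Bézout's theorem, each point has at most $N^N$ preimages at which the Jacobian is nonzero. The area formula, summed over $I$, gives
$$\int_{[-1,1]^N}1_{\{w\in L(y)\}}\,\Delta(y)\prod_i|w_i|\,dy\lesssim1 .$$
Integrating over $w\in B$ and using $L(y)\subset B$, we get
$$\int_{[-1,1]^N}\Big(\Delta(y)\int_{L(y)}\prod_i|w_i|\,dw\Big)dy\lesssim\operatorname{vol}B .$$
If $L(y)$ is wide, the expression in parentheses is $\gtrsim\prod_i\omega_i$ by (a) and (6). □

For a finite set $Y\subset\mathbb R^d$, let $W(Y)$ be the set of real weights satisfying
$$\Big|\sum_{x\in Y}w_xg(x)\Big|\le\|g\|_{H^\tau}\quad\text{for all }g\in H^\tau .$$
By Hilbert space duality, the smallest $H^\tau$ norm of a function equal to a real function $f$ on $Y$ is $\sup_{w\in W(Y)}|\sum w_xf(x)|$.

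**Lemma 3.** *Fix an integer $N\ge\nu+3$, a number $0<K\le\nu$, and $\eta>0$. Let $0<\delta\le1/2$, and let $\phi:\mathbb R\to\mathbb C$ satisfy $|\phi^{(a)}|\le\delta^{-a}$ for all $a\ge0$. Write $s_i$ for the first coordinate of $x_i$. Call $(x_1,\dots,x_N)\in[-1,1]^{dN}$* bad *if some $w\in W(\{x_1,\dots,x_N\})$ satisfies $|\sum w_i\phi(s_i)|\ge\delta^{-K}$. Then the bad tuples have volume $\lesssim\delta^{\kappa(K)-\eta}$.*

**Proof.** We may assume that $\delta$ is small. We omit powers of $\log(1/\delta)$ in volume bounds, and we fix indices without comment when there are only boundedly many choices. After discarding a set of volume $\lesssim\delta^{\kappa(K)}$, we may assume $|s_i-s_j|\ge\delta^{\kappa(K)}$ for $i\ne j$.

Let $P$ be a polynomial of degree at most $2N$, let $\vartheta$ be a fixed test function, and let $r\lesssim1$. By (5),
$$\Big|\sum_iw_iP(x_i)\,\vartheta\big((x_i-x^*)/r\big)\Big|\lesssim r^{-\nu}\sup_{|x-x^*|\le r}|P(x)| .\tag{7}$$
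After dividing $w$ by a constant we therefore have
$$\Big|\sum_iw_ix_i^\alpha\Big|\le1\quad(|\alpha|\le2N),\qquad\Big|\sum_iw_i\phi(s_i)\Big|\gtrsim\delta^{-K}.\tag{8}$$
In particular,
$$|w_i|\prod_{j\ne i}|s_i-s_j|\lesssim1\quad\text{for every }i,\tag{9}$$
and there is an index $i_0$ with $|w_{i_0}|\gtrsim\delta^{-K}$.

Put $k=\lceil K\rceil$. We speak of *case A* if $K\le\lfloor\nu\rfloor$, and of *case B* otherwise. In case B write
$$K=k-1+t(\nu-k+1),\qquad 0<t\le1 .$$

*In the first step we show that in case B there is a set $T$ of $k+1$ indices whose points have diameter $\lesssim\delta^t$.*

Suppose that $\delta\le r\le1$ and that no cube of side $2r$ contains $k+1$ of the points. Insert the partition of unity $\theta_{r,z}$ into the second sum in (8). At most $2^dN$ values of $z$ contribute. For each of them, replace $\phi$ by its Newton interpolation polynomial at the first coordinates of the points in the support of $\theta_{r,z}$. This polynomial has degree at most $k-1$ and is $\lesssim(r/\delta)^{k-1}$ on that cube. By (7),
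$$\delta^{-K}\lesssim r^{-\nu}(r/\delta)^{k-1},$$
that is, $r\lesssim\delta^t$. Taking for $r$ a large multiple of $\delta^t$ proves the claim.

*In the second step we show that the possible vectors $s=(s_1,\dots,s_N)$ have volume $\lesssim\delta^K$ in case A and $\lesssim\delta^{k-1+t}$ in case B.*

We use the fact that $\{u\in[-2,2]^j:|u_1\cdots u_j|\le\epsilon\}$ has volume $\lesssim\epsilon$, up to logarithms. In case A the claim follows from (9) with $i=i_0$.

In case B let $r_1\le r_2\le\cdots$ be the distances from $s_{i_0}$ to the other $s_j$. Apply (7) with $P(x)=\prod_j(x^{(1)}-s_j)$, the product being over the $k-1$ nearest $s_j$, and with a cutoff supported in the open ball of radius $r_k$ about $x_{i_0}$. Only the term $i_0$ survives, and we obtain
$$r_1\cdots r_k\lesssim\delta^Kr_k^{k-\nu}.$$
If $i_0\in T$, then $r_k\lesssim\delta^t$, and the right-hand side is $\lesssim\delta^{k-1+t}$. If $i_0\notin T$, then $T$ contains an index different from $i_0$ and from its $k$ nearest neighbors. Integrating first over that coordinate gives a factor $\delta^t$. The volume is then $\lesssim\delta^{K+t}\le\delta^{k-1+t}$.

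*In the third step we fix $s$ and bound the volume of the remaining coordinates.*

Choose powers of two $\omega_i$ with $\omega_i\le\max\{1,|w_i|\}<2\omega_i$. By (9) there are $O(\log^N(1/\delta))$ possibilities, and we fix one. Put $\Omega=\prod_i\omega_i$.

Number the points in weighted Leja order. This means that, with $\pi_a(u)=\prod_{j\le a}(u-s_j)$, the index $a+1$ attains
$$T_a=\max_i\omega_i|\pi_a(s_i)| .$$
The order depends only on $s$ and $\omega$. Vandermonde's formula gives
$$\big|\det(\omega_is_i^a)_{1\le i\le j,\ 0\le a<j}\big|=T_0\cdots T_{j-1}.\tag{10}$$
Insert Newton's formula
$$\phi(u)=\sum_{b<a}\phi[s_1,\dots,s_{b+1}]\,\pi_b(u)+\phi[s_1,\dots,s_a,u]\,\pi_a(u)$$
into (8). Divided differences of order $b$ are bounded by $\delta^{-b}$, so $\delta^{-K}\lesssim\delta^{1-a}+T_a\delta^{-a}$. Hence
$$T_a\gtrsim\delta^{a-K}\qquad(0\le a<k).\tag{11}$$

Write $x_i=(s_i,u_i,y_i)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, where $u_i$ is absent if $d=2$. Define
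$$B_0=\Big\{w:\ |w_i|\le2\omega_i\ (i\le N),\ \ \Big|\sum_iw_is_i^a\Big|\le1\ (a<k)\Big\},$$
$$B(u)=\Big\{w\in B_0:\ \Big|\sum_iw_is_i^au_{il}\Big|\le1\ (a<k,\ l\le d-2)\Big\}.$$
Integrating first over $w_1,\dots,w_k$ and using (10), we get $\operatorname{vol}B_0\lesssim\Omega/(T_0\cdots T_{k-1})$.

Form $L(y)$ from $B(u)$ as in Lemma 2. For a bad tuple, $L(y)$ contains the weight vector of (8) and all coordinate unit vectors. So $L(y)$ and $B(u)$ are wide. By Lemma 2(b), the volume of the bad $y$ is $\lesssim\operatorname{vol}B(u)/\Omega$. By Lemma 2(a), we may count only those $w\in B(u)$ with all $|w_i|\gtrsim\omega_i$. Fubini's theorem now bounds the volume of the bad $(u,y)$ by a constant times
$$\frac{\operatorname{vol}B_0}{\Omega}\ \sup_{w:\ |w_i|\gtrsim\omega_i}\operatorname{vol}\{u:w\in B(u)\}.\tag{12}$$
Here $u$ ranges over $[-1,1]^{(d-2)N}$, subject in case B to the restriction from the first step.

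For fixed $w$ the conditions on $u$ are linear. By (10), integration over $u_{1l},\dots,u_{kl}$ gives a factor $\lesssim1/(T_0\cdots T_{k-1})$ for each $l$. In case B we integrate instead over $u_{1l},\dots,u_{k-1,l}$. Two of the remaining indices belong to $T$, so this gives a factor $\lesssim\delta^t/(T_0\cdots T_{k-2})$.

Combine this with (11), (12) and the second step. The bad volume is $\lesssim\delta^{e}$, where
$$e=K+(d-1)\sum_{a=0}^{k-1}(K-a)\qquad\text{in case A},$$
$$e=k-1+t+\sum_{a=0}^{k-1}(K-a)+(d-2)\Big(t+\sum_{a=0}^{k-2}(K-a)\Big)\qquad\text{in case B}.$$
Both expressions are affine in $K$. The first agrees with $\kappa$ at $k-1$ and $k$. The second agrees with $\kappa$ at $k-1$ and, if $k\ge3$, at $\nu$. This proves the lemma except when $1<K\le\nu<2$.

*In the fourth step we treat this last case.*

Let $x',x'',x'''$ be the three nearest neighbors of $x_{i_0}$, at distances $\rho_1\le\rho_2\le\rho_3$. Let $\rho_0$ be the distance from $x_{i_0}$ to the line through $x'$ and $x''$. Apply (7) to an affine function vanishing at $x'$, with cutoff radius $\rho_2$, and to one vanishing on that line, with cutoff radius $\rho_3$. This gives
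$$\rho_1\lesssim\delta^K\rho_2^{1-\nu},\qquad\rho_0\lesssim\delta^K\rho_3^{1-\nu}.$$
Fix dyadic ranges $\rho_2\asymp R_2$ and $\rho_3\asymp R_3$. There are $O(\log^2(1/\delta))$ choices. Integrating successively over $x'''$, $x_{i_0}$ and $x''$ bounds the volume by a constant times
$$R_3^d\cdot\delta^{dK}R_2^{1-\nu}R_3^{(d-1)(1-\nu)}\cdot R_2^d\lesssim\delta^{dK}R_2^{d+1-\nu}.$$
If $i_0\in T$, this is $\lesssim\delta^{dK+t(d+1-\nu)}$.

If $i_0\notin T$, then $T$ contains the index of a point other than $x_{i_0},x',x''$. Integrating over that point first, and then using only the bound on $\rho_1$, gives
$$\delta^{dt}\big(\delta^KR_2^{1-\nu}\big)^dR_2^d\lesssim\delta^{dK+dt},$$
which is smaller. Finally, $dK+t(d+1-\nu)=\kappa(K)$, as one checks at $t=0$ and $t=1$. □

For $z\in\{0,\dots,2^J\}^d$ let $Y_z=\{X_i/h-z:i\le n\}\cap[-1,1]^d$. Put $M=d+\lceil\nu\rceil+1$ and define
$$\Gamma_z(\xi)=\sup_{w\in W(Y_z)}\Big|\sum_{x\in Y_z}w_xe^{i\xi\cdot x}\Big|,\qquad A_z=|Y_z|\sum_{j\ge1}2^{-jp}\int\frac{\Gamma_z(2^j\xi)}{(1+|\xi|)^{M}}\,d\xi .$$

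**Lemma 4.** *For each $1\le r<1/\gamma$ (where $1/0=\infty$), the moments $\mathbf EA_z^r$ are bounded uniformly in $n$ and $z$.*

**Proof.** We drop the index $z$. Since the density is bounded and $nh^d\asymp1$, the expected number of $j$-tuples of distinct points of $Y$ in a given set is at most $c^j$ times its volume. In particular, all moments of $|Y|$ are bounded.

Let $\mu=\max_{0\le K\le\nu}(K-\kappa(K)/r)$. The maximum is attained on $\{0\}\cup\mathcal K$, so $0\le\mu<p$ and $\mu\le\nu$. We claim that for every $\epsilon>0$,
$$(\mathbf E\,\Gamma(\xi)^r)^{1/r}\lesssim\delta^{-\mu-\epsilon},\qquad\text{where }\delta=1/(2+|\xi|).\tag{13}$$

A partition of unity at scale $\delta$ and (5) give the deterministic bound $\Gamma(\xi)\lesssim|Y|\delta^{-\nu}$.

Fix a small $\eta>0$ and put $\ell=\delta^\eta/d$. Let $Y^{(b)}$ be the part of $Y$ where $\theta_{\ell,b}>0$, and let $\Gamma^{(b)}$ be the analogue of $\Gamma(\xi)$ for this set. There are $O(\ell^{-d})$ relevant $b\in\mathbb Z^d$. Multiplication by $\theta_{\ell,b}$ has norm $\lesssim\ell^{-\lceil\tau\rceil}$ on $H^\tau$. Therefore
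$$\Gamma(\xi)\lesssim\ell^{-\lceil\tau\rceil}\sum_b\Gamma^{(b)}.$$

The probability that some $Y^{(b)}$ has more than $N$ points is $\lesssim\ell^{dN}$. If $N=N(\eta,r)$ is large, the deterministic bound and the Cauchy–Schwarz inequality show that this event contributes $O(1)$ to $\mathbf E\Gamma(\xi)^r$.

Each $Y^{(b)}$ lies in the unit ball about $\ell b$. Translate this point to the origin, rotate $\xi$ onto the first axis, and apply Lemma 3. The lemma also bounds the volume of shorter bad tuples, since they remain bad after arbitrary points of weight zero are added. Thus
$$\mathbf P\{\Gamma^{(b)}\ge\delta^{-K},\ |Y^{(b)}|\le N\}\lesssim\delta^{\kappa(K)-\eta}.$$
Use this for a finite grid of values of $K$ which has mesh at most $\eta$ and ends at $\nu$. Together with the deterministic bound it gives
$$\mathbf E\big[(\Gamma^{(b)})^r\,1_{\{|Y^{(b)}|\le N\}}\big]\lesssim\delta^{-r\mu-(r+1)\eta}.$$
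This proves (13) if $\eta$ is small enough.

Choose $\epsilon<\min\{1,p-\mu\}$. By (13) and Minkowski's inequality, the sum in the definition of $A_z$ has bounded $r$-th moment. This holds for every $r<1/\gamma$, so Hölder's inequality absorbs the factor $|Y|$. □

The next lemma shows that the error at a point depends mainly on nearby data. It requires no separation of the points. Put
$$\|g\|_*^2=\int(\bar h^{-2}+|\xi|^2)^\tau|\hat g|^2d\xi .$$

**Lemma 5.** *On $E_n$, for large $n$ and each $x_0\in Q$, there is $v\in V$ with $\|v\|_1\lesssim\bar h^{2\tau}$ such that, for all $g\in H^\tau$,*
$$|g(x_0)-Sg(x_0)-\langle v,g\rangle_\sigma|\lesssim\bar h^{\nu+\tau}\|g\|_{H^\tau}.\tag{14}$$
*Moreover, for each fixed multi-index $\alpha$, if $g$ and $(x-x_0)^\alpha g$ belong to $H^\tau$, then*
$$|\langle v,(x-x_0)^\alpha g\rangle_\sigma|\lesssim\bar h^{\nu+\min\{|\alpha|,2\tau\}}\|g\|_* .\tag{15}$$

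**Proof.** By Lemma 1(a) and (b), $\|u\|_*^2\lesssim\langle u,u\rangle_\sigma$ on $V$. Let $v\in V$ represent evaluation at $x_0$, so that $\langle v,u\rangle_\sigma=u(x_0)$ for all $u\in V$. Fourier inversion and the Cauchy–Schwarz inequality give $|v(x_0)|\lesssim\bar h^\nu\|v\|_*$. Hence $\|v\|_*\lesssim\bar h^\nu$.

Put $v_\alpha=(x-x_0)^\alpha v\in V$. By (4),
$$|\partial^\beta\sigma(\xi)|\lesssim\bar h^{\min\{|\beta|,2\tau\}}(\bar h^{-2}+|\xi|^2)^\tau .$$
Leibniz's rule on the Fourier side therefore yields
$$|\langle v,(x-x_0)^\alpha g\rangle_\sigma-\langle v_\alpha,g\rangle_\sigma|\lesssim\|g\|_*\sum_{0\ne\beta\le\alpha}\bar h^{\min\{|\beta|,2\tau\}}\|v_{\alpha-\beta}\|_* .\tag{16}$$
For $\alpha\ne0$ take $g=v_\alpha$. The first inner product then equals $v_{2\alpha}(x_0)=0$. Since $t\mapsto\min\{t,2\tau\}$ is subadditive, induction on $|\alpha|$ gives
$$\|v_\alpha\|_*\lesssim\bar h^{\nu+\min\{|\alpha|,2\tau\}}.$$
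Inserting this into (16) proves (15). Using $\|v_\alpha\|_2\le\bar h^\tau\|v_\alpha\|_*$ and $d<2\tau$, we also get
$$\|v\|_1\lesssim\bar h^{d/2}\,\big\|(1+|x-x_0|/\bar h)^dv\big\|_2\lesssim\bar h^{d/2+\tau+\nu}=\bar h^{2\tau}.$$

Finally let $u=g-Sg$. Then $\psi u\in V$, and Lemma 1(b) gives
$$u(x_0)=\langle v,\psi u\rangle_\sigma=\langle v,g\rangle_\sigma-\langle v,(1-\psi)u\rangle_\sigma .$$
Write $(1-\psi)u=|x-x_0|^{2\lceil\tau\rceil}\tilde u$. Since $1-\psi$ vanishes near $Q$,
$$\|\tilde u\|_*\le\bar h^{-\tau}\|\tilde u\|_{H^\tau}\lesssim\bar h^{-\tau}\|g\|_{H^\tau}.$$
Now (14) follows from (15). □

**Proof of Theorem 1.** Since $\gamma<1/2$, the case $q<2$ follows from $q=2$. Assume $q\ge2$ and work on $E_n$.

Every $m\in\mathcal F^{(p,C)}$ has a Littlewood–Paley decomposition $m=\sum_{j\ge0}f_j$ with $\|\partial^\alpha f_j\|_\infty\lesssim2^{j(|\alpha|-p)}$ for each $\alpha$. Put
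$$\bar m=\chi\sum_{j\le J}f_j,\qquad R=\sum_{j>J}f_j .$$

We first replace $R$ by a smooth function with the same data. For $j\ge1$ write $f_{J+j}(h(z+\cdot))=h^p2^{-jp}\phi_j$, so that $\|\partial^\alpha\phi_j\|_\infty\lesssim2^{j|\alpha|}$. Each product $\phi_j\theta_{2^{-j},b}$ has the form $\int c(\xi)e^{i2^j\xi\cdot x}d\xi$ with $|c(\xi)|\lesssim(1+|\xi|)^{-M}$. At most $2^d|Y_z|$ of these products are nonzero on $Y_z$. Hence
$$\Big|\sum_{x\in Y_z}w_xR(h(z+x))\Big|\lesssim h^pA_z\qquad(w\in W(Y_z)).$$
By duality there is $G_z$ with $\|G_z\|_{H^\tau}\lesssim h^pA_z$ which equals $R(h(z+\cdot))$ on $Y_z$. Set
$$g_z(x)=(\theta G_z)(x/h-z),\qquad g=\bar m+\sum_zg_z .$$
Then $g(X_i)=m(X_i)$ for all $i$, so $m_n=Sg$ on the cube.

Fix $x_0\in Q$, let $v$ be as in Lemma 5, and put $\rho_z=\|x_0/h-z\|_\infty$. We need four estimates.

First, Sobolev embedding and $\|R\|_\infty\lesssim h^p$ give
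$$|g(x_0)-m(x_0)|\lesssim h^p\Big(1+\sum_{z:\,\rho_z<1}A_z\Big).$$

Second, by Lemma 1(d) and $p<2\tau$,
$$|\langle v,\bar m\rangle_\sigma|\le\|v\|_1\|\sigma(D)\bar m\|_\infty\lesssim\bar h^{2\tau}\sum_{j\le J}2^{j(2\tau-p)}\lesssim(\bar h/h)^{2\tau}h^p .$$

Third, (5) and $h\le\bar h$ give $\|g_z\|_*\lesssim h^{p-\nu}A_z$. If $\rho_z\ge2$, choose a coordinate $l$ at which $\rho_z$ is attained and write $g_z=(x^{(l)}-x_0^{(l)})^d\tilde g_z$. Then $\|\tilde g_z\|_*\lesssim(h\rho_z)^{-d}h^{p-\nu}A_z$. Apply (15), with $\alpha=0$ if $\rho_z<2$. This gives
$$|\langle v,g_z\rangle_\sigma|\lesssim(\bar h/h)^{\nu+d}h^p(1+\rho_z)^{-d}A_z .$$

Fourth, the map $(G_z)\mapsto\sum_z(\theta G_z)(\cdot-z)$ is bounded from $\ell_2(H^\tau)$ to $H^\tau$. For integer orders this follows from the bounded overlap of the supports, and for other orders by interpolation. Consequently
$$\|g\|_{H^\tau}\lesssim Jh^{-(\tau-p)_+}+h^{p-\nu}\|A\|_{\ell_2}.$$

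Insert these estimates into (14), and use $p\le\nu+\tau$ and $\tau>d/2$. For a constant $c$ we obtain
$$|m_n(x_0)-m(x_0)|\lesssim(\log n)^ch^p\Big(1+h^{d/2}\|A\|_{\ell_2}+\sum_z\frac{A_z}{(1+\rho_z)^d}\Big).$$
The right-hand side does not depend on $m$. By Lemma 4, $h^{d/2}\|A\|_{\ell_2}=O_{\mathbf P}(1)$. By Young's inequality and Lemma 4, for any $1\le r\le q$ with $r<1/\gamma$, the $L_q(Q)$ norm of the last sum is
$$\lesssim(\log n)\,h^{d/q}\|A\|_{\ell_q}\le(\log n)\,h^{d/q}\|A\|_{\ell_r}=O_{\mathbf P}\big(n^{1/r-1/q}\log n\big).$$
We can take $1/r$ arbitrarily close to $\max\{\gamma,1/q\}$, which proves the theorem. □

### 5.2 Proof of Theorem 2

Fix $K\in\mathcal K$ and put $k=\lceil K\rceil$. Call $(x_0,\dots,x_k)\in[-\frac12,\frac12]^{d(k+1)}$ a *$\delta$-cluster* if the following hold with suitable fixed constants.

(i) The first coordinates differ pairwise by at least $\delta$, and the diameter is $\lesssim\delta$.

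(ii) Some polynomial $P$ of degree at most $k$, with coefficients $\lesssim\delta^{-K}$, satisfies $P(x_k)=1$ and $P(x_j)=0$ for $j<k$.

(iii) There are weights with $w_k=1$, $|w_j|\lesssim1$, and $|\sum_jw_jx_j^\alpha|\lesssim\delta^K$ for $|\alpha|<k$.

**Lemma 6.** *For small $\delta$, the $\delta$-clusters have volume $\gtrsim\delta^{\kappa_*(K)}$.*

**Proof.** Choose first coordinates with $|s_0|\le1/8$ and $\delta\le s_j-s_{j-1}\le2\delta$. They fill a volume $\asymp\delta^k$. Put $d_j=1/\prod_{i\ne j}(s_j-s_i)$. Then $|d_j|\asymp\delta^{-k}$, and $\sum_jd_jf(s_j)$ is the $k$-th divided difference of $f$. Below, the $g_l$ are polynomials with coefficients in $[-1/8,1/8]$.

Suppose first that $K$ is an integer or that $1<K<2$. For $l=2,\dots,d$ put
$$x_j^{(l)}=g_l(s_j)+b_l1_{\{j=k\}},\qquad\deg g_l\le k-1,\quad b_l\in[\delta^K,2\delta^K].$$
By Vandermonde's formula, each $l$ contributes a volume $\asymp\delta^{k(k-1)/2+K}$. The total is $\asymp\delta^{\kappa_*(K)}$. Property (i) is clear, and (ii) holds with $P(x)=(x^{(2)}-g_2(x^{(1)}))/b_2$. For (iii) take $w_j=d_j/d_k$, and note that $\sum_jd_jx_j^\alpha=O(1)+O(\delta^{K-k})$.

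Suppose now that $K=\nu>2$ is not an integer, so that $k\ge3$. We use curves with a nearby pole. Put $\rho=\delta^{k-K}$ and $\Lambda=\rho^{(k+1)/2}$, and note that $\delta\ll\rho\ll1$. Let
$$x_j^{(l)}=g_l(s_j)+\frac{b_l}{s_j-s^*},\qquad s_0-s^*\in[\rho,2\rho],\quad b_l\in[\Lambda,2\Lambda],$$
where $\deg g_2\le k-2$ and $\deg g_l\le k-1$ for $l\ge3$.

Let $\Delta\asymp\delta^{k(k+1)/2}$ be the Vandermonde determinant of $s_0,\dots,s_k$. The map $(g_2,b_2,s^*)\mapsto(x_j^{(2)})_j$ is injective. Indeed, $s^*$ is determined by
$$\sum_jd_j(s_j-s^*)x_j^{(2)}=0,\qquad \sum_jd_jx_j^{(2)}=\frac{(-1)^kb_2}{\prod_j(s_j-s^*)}\ne0,$$
and then so are $b_2$ and $g_2$. Its absolute Jacobian is $b_2\Delta/\prod_j(s_j-s^*)^2$, as one sees by multiplying row $j$ by $(s_j-s^*)^2$. Its image therefore has volume
$$\asymp\Lambda^2\rho\,\Delta\,\rho^{-2(k+1)}=\Delta\rho^{-k}.$$
For $l\ge3$, the linear map $(g_l,b_l)\mapsto(x_j^{(l)})_j$ has absolute determinant $\Delta/\prod_j(s_j-s^*)$. Its image has volume $\asymp\Delta\rho^{-(k+1)/2}$. The total volume is again $\asymp\delta^{\kappa_*(K)}$.

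The slopes of the curve on $[s_0,s_k]$ are $\lesssim1+\Lambda\rho^{-2}\lesssim1$, which gives (i).

For (ii) let $\pi(s)=\prod_{j<k}(s-s_j)$ and
$$P_0(x)=\frac{\pi(x^{(1)})-\pi(s^*)}{x^{(1)}-s^*}+\frac{\pi(s^*)}{b_2}\big(x^{(2)}-g_2(x^{(1)})\big).$$
This polynomial has bounded coefficients, since $|\pi(s^*)|\lesssim\rho^k\le\Lambda$. Moreover $P_0(x_j)=\pi(s_j)/(s_j-s^*)$, which vanishes for $j<k$ and is $\asymp\delta^K$ for $j=k$. Take $P=P_0/P_0(x_k)$.

For (iii) put $\tilde w_j=d_j(s_j-s^*)$, so that $|\tilde w_j|\asymp\delta^{-K}$. The sum $\sum_j\tilde w_jx_j^\alpha$ is the $k$-th divided difference of a sum of terms $f(s)\Lambda^b(s-s^*)^{1-b}$, with integers $b\ge0$ and polynomials $f$ of bounded degree and coefficients. Terms with $b\le1$ contribute $O(1)$. For $b\ge2$, the $k$-th derivative on $[s_0,s_k]$ is
$$\lesssim\Lambda^b\rho^{1-b-k}=\rho^{(k-1)(b-2)/2}\le1 .$$
Hence $w_j=\tilde w_j/\tilde w_k$ satisfies (iii). □

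Fix a cube $Q'$ in the interior of $Q$. Choose $\asymp n$ disjoint *cells* $x^*+[-h,h)^d$ contained in $Q'$. Call a cell *critical* if it contains exactly $k+1$ sample points and these are $x^*+hx_j$ for a $\delta$-cluster $(x_0,\dots,x_k)$.

**Lemma 7.** *Fix $K'\in(k-1,K)$ and let $1/n\le\delta\le1$. Suppose that $E_n$ holds, that $n$ is large, and that a cell is critical. Let $L$ be the image under $S$ of the data which equal one at $x^*+hx_k$ and zero at all other sample points. Then*
$$\|L\|_{q,Q}\gtrsim h^{d/q}\,\delta^{K-2K'}(\log n)^{-2\tau/d}.$$

**Proof.** Since $K'<\nu$, the space $H^\tau$ embeds into the Hölder space $C^{K'}$. Taylor expansion of degree $k-1$ at $x_0$, together with (i) and (iii), gives
$$\Big|\sum_jw_jf(x_j)\Big|\lesssim\delta^{K'}\|f\|_{H^\tau}.$$
For $f=(\psi L)(x^*+h\,\cdot)$ the left-hand side equals one. By (5) and Lemma 1(a), $\|f\|_{H^\tau}\lesssim h^\nu(\bar h/h)^\tau\|L\|_{H^\tau}$. Thus
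$$\|L\|_{H^\tau}\gtrsim h^{-\nu}\delta^{-K'}(\log n)^{-\tau/d}.\tag{17}$$

Let $\varphi(x)=(P\vartheta)((x-x^*)/h)$, where $\vartheta\in C_c^\infty((-1,1)^d)$ equals one on $[-\frac12,\frac12]^d$. Then $L=S\varphi$. By Lemma 1(c) and (d) and Hölder's inequality,
$$\|L\|_{H^\tau}^2\lesssim\int L\,\sigma(D)\varphi\lesssim\|L\|_{q,Q}\,h^{-2\nu-d/q}\delta^{-K}+\|L\|_{H^\tau}\,h^d\delta^{-K}.$$
By (17) and $\delta^{K'-K}\le n$, the last term is $o(\|L\|_{H^\tau}^2)$. Absorbing it and using (17) again proves the lemma. □

**Proof of Theorem 2.** In both steps below we construct a random element of $\mathcal F^{(p,C)}$, independent of the design, for which the stated bound holds with probability tending to one. By Fubini's theorem this suffices.

*The bound $n^{-p/d}$.* Take $2n$ disjoint cubes of side $\asymp n^{-1/d}$ in $Q$. Place in each a smooth bump of height $\asymp n^{-p/d}$, with independent symmetric signs. At least $n$ cubes contain no sample point. Given the data, the signs in these cubes are still independent and symmetric. On each of them, at least one of the two signs gives an $L_1$ error $\gtrsim n^{-p/d-1}$. By the law of large numbers,
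$$\|m_n-m\|_{q,Q}\gtrsim\|m_n-m\|_{1,Q}\gtrsim n^{-p/d}$$
with probability tending to one. This settles the case $\gamma_*\le1/q$.

*The bound $n^{-p/d+\gamma_*-1/q-\varepsilon}$, for $\gamma_*>1/q$.* Choose $K\in\mathcal K$ attaining $\gamma_*$. Let $\delta=n^{-(1-\eta)/\kappa_*(K)}$ with small $\eta>0$, and let $K'<K$ be close to $K$.

Each cell has probability $\asymp1/n$. So the number of cells with exactly $k+1$ points has mean $\gtrsim n$. Its variance is $O(n)$ by the Efron–Stein inequality, since moving one point changes it by at most two. Hence this number is $\gtrsim n$ with probability tending to one.

Condition on the assignment of points to cells. The cells with $k+1$ points are then critical independently, each with probability $\gtrsim\delta^{\kappa_*(K)}=n^{\eta-1}$, by Lemma 6 and the bounds on the density. Thus a critical cell exists with probability tending to one.

Put $\ell=h\delta/2$ and
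$$m=c\,\ell^p\sum_{z\in\mathbb Z^d}\zeta_z\theta_{\ell,z},$$
where the $\zeta_z$ are independent and uniform on $[-1,1]$. For small $c$ we have $m\in\mathcal F^{(p,C)}$.

Condition on a design in $E_n$ which has a critical cell. Some $\theta_{\ell,z}$ is at least $2^{-d}$ at $x^*+hx_k$. By (i) it vanishes at all other sample points. So $e=S\theta_{\ell,z}-\theta_{\ell,z}$ satisfies
$$\|e\|_{q,Q}\ge2^{-d}\|L\|_{q,Q}-h^{d/q}\gtrsim\|L\|_{q,Q},$$
where the last step uses Lemma 7 and $2K'>K$.

Condition also on all coefficients except $\zeta_z$. Then $m_n-m=c\,\ell^p(e'+\zeta_ze)$ on $Q$, for a fixed function $e'$. By the triangle inequality, the values of $\zeta_z$ with $\|e'+\zeta_ze\|_{q,Q}<\|e\|_{q,Q}/\log n$ lie in an interval of length $2/\log n$. Therefore, with probability tending to one,
$$\|m_n-m\|_{q,Q}\gtrsim h^{p+d/q}\,\delta^{p+K-2K'}(\log n)^{-1-2\tau/d}.$$
Taking $\eta$ and $K-K'$ small enough completes the proof. □

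### 5.3 Proofs of the Corollaries

**Proof of Corollary 1.** In the first three cases $\kappa=\kappa_*$ on $\mathcal K$. In the last case let $j=\lceil2p\rceil+1\le\nu$. Then $j-p\ge(j+1)/2$, and so
$$(j-p)\big(1+(d-1)(j+1)\big)\ge\kappa(j).$$
By (3), every $K\in\mathcal K$ with $K\ge j$ satisfies $\kappa(K)\ge\kappa(j)(K-p)/(j-p)$. Both maxima in Definition 2 are therefore attained at an integer not exceeding $j$. □

**Proof of Corollary 2.** We have $\gamma<p/d$ exactly when $p$ exceeds
$$\max_{K\in\mathcal K}\frac{dK}{d+\kappa(K)}.$$
For $K\ge2$, (3) gives
$$d+\kappa(K)\ge4d-1+(K-2)(3d-2)\ge K(4d-1)/2 .$$
So the maximum equals $p_0$ and is attained at some $K\le2$, where $\kappa=\kappa_*$.

For $p>p_0$, Theorem 1 gives convergence, after decreasing $p$ if it exceeds $2\nu+d/2$.

For $p<p_0$ we have $\gamma_*>p/d$. The class $\mathcal F^{(p,C)}$ is a ball in a Banach space. The maps $m\mapsto m_n-m$ are linear and continuous from this space to the $C(Q)$-valued random variables, equipped with convergence in probability. If every orbit were bounded, the maps would be equicontinuous by the Banach–Steinhaus theorem (Rudin (1991), Theorem 2.6). The errors would then be bounded in probability uniformly over the class, which contradicts Theorem 2. □

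## APPENDIX: Proof of Lemma 1

(a) We use the following case of Theorem 4.1 in Arcangéli et al. (2007). If $\tau>d/2$ and $u\in H^\tau((0,1)^d)$ vanishes on a finite set whose fill distance $h_X$ is sufficiently small, then
$$\|u\|_{2,[0,1]^d}\le c\,h_X^\tau\|u\|_{H^\tau((0,1)^d)}.$$
On $E_n$ the fill distance is at most $\bar h$ even after one point is removed.

(b) and (c) For $\lambda>0$, the form $\langle\cdot,\cdot\rangle_\sigma$ is an equivalent inner product on $H^\tau$. The operator $S$ is the orthogonal projection whose kernel consists of the functions vanishing at all $X_i$. All assertions follow.

Let $\lambda=0$. We first show that
$$\|\chi u\|_{H^\tau}\lesssim|u|_\tau\tag{18}$$
whenever $u$ vanishes at all but at most one $X_i$. Let $U$ be a ball containing the support of $\chi$. By the Poincaré and Sobolev inequalities, $u=P+u'$ on $U$, where $\deg P<\tau$ and
$$\|u'\|_{H^\tau(U)}+\|u'\|_{\infty,U}\lesssim|u|_\tau .$$
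Thus $|P|\lesssim|u|_\tau$ on an $\bar h$-dense subset of the cube. For small $\bar h$, Markov's inequality extends this bound to the cube, and hence to the coefficients of $P$. This proves (18).

The polyharmonic interpolant $s$ of $g$ is orthogonal, in the semi-inner product of $|\cdot|_\tau$, to all functions of finite seminorm vanishing at the $X_i$. This semi-inner product is local and agrees with $\langle\cdot,\cdot\rangle_\sigma$ on $H^\tau$. Hence $\langle\chi s,v\rangle_\sigma=0$ for $v\in V$, and $|g-s|_\tau\le|g|_\tau$. Applying (18) to $g-s$ and to $v$ proves (b). For $g=\varphi$ we have $\langle\chi s,\varphi\rangle_\sigma=|s|_\tau^2$, so (18) with $u=s$ proves (c).

(d) Decompose $\sigma$ into smooth dyadic pieces. By (4), the $j$-th piece has a convolution kernel of $L_1$ norm $\lesssim2^{2\tau j}$. Put $N_0=\lfloor2\tau\rfloor+1$, and let $A$ be the maximum in the statement. The corresponding frequency piece of $\varphi$ has $L_q$ norm $\lesssim A\min\{1,(2^jr)^{-N_0}\}$. Summing over $j\ge0$ gives the first bound.

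By (4), the convolution kernel of $\sigma(D)$ is smooth and rapidly decreasing away from the origin. Young's inequality gives the second bound. □
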